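# The price of few proposals in online clustering of individual sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity regret bounds for online clustering compare a forecaster with the codebook that minimizes the cumulative distortion plus a price $\lambda$ per centre. They do not say how many proposals the forecaster itself needs. We study this question for $T$ points in the unit ball of $\mathbb R^d$.

Let $s$ be the size of the penalized minimizer, which is known only in hindsight. Fix $\alpha>1$ and allow the forecaster $\alpha s$ proposals in expectation at each trial. We prove that the minimax regret is asymptotically

$$\Big(1+\frac1{2(\alpha-1)}\Big)\lambda s$$

when $s$ and $d$ tend to infinity and stay below a small power of $\min(\lambda/\log^2T,\,T/\lambda)$. If moreover $d\ge s^2$ and only $s$ proposals are allowed, the regret is at least of order $\lambda s^{3/2}$. The lower bounds hold for all randomized forecasters that respect the budget. The upper bound is attained by a PAC-Bayesian algorithm, which is not computationally efficient.

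## 1 Introduction

The theory of individual sequences seeks prediction guarantees that require no model of the data [4]. Loustau [13] brought clustering into this theory through the following game. A sequence $x=(x_1,\dots,x_T)$, $T\ge3$, is fixed in the closed unit ball $B$ of $\mathbb R^d$. At trial $t$ the forecaster draws a codebook $\hat c_t$ from a law that depends on $x_1,\dots,x_{t-1}$, and then pays

$$\ell(\hat c_t,x_t)=\min_{z\in\hat c_t}|x_t-z|^2. \tag{1.1}$$

In [13] a proposal at the origin is free. Accordingly, a codebook is here a finite set $c\subset\mathbb R^d$ containing $0$, and $|c|_0$ is its number of non-zero points. Losses then lie in $[0,1]$. We write

$$L_t(c)=\sum_{i\le t}\ell(c,x_i),\qquad \mathcal E_T=\sum_{t\le T}\mathbb E\,\ell(\hat c_t,x_t).$$

Two goals are set in [13]: a small loss $\mathcal E_T$ and a small number $|\hat c_t|_0$ of proposals. The results there address the first goal. They are sparsity regret bounds, in the sense of Gerchinovitz [10]:

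$$\mathcal E_T\le\min_c\{L_T(c)+\lambda|c|_0\}+r_\lambda(T). \tag{1.2}$$

For fixed $d$, the price $\lambda$ is of order $\sqrt T\log T$ and the residual is of order $\sqrt T$. The proposals are drawn from a density, so all of them are almost surely non-zero, and their number may be as large as $T$. We ask how much of (1.2) survives when the second goal is enforced.

Fix $\lambda>0$. Call a minimizer in (1.2) an *oracle*, and let the *sparsity index* $s(x)$ be the least size of an oracle. Given a budget function $p$, a forecaster is *$p$-sparse* if

$$\mathbb E|\hat c_t|_0\le p(s(x))\qquad\text{for all }x\in B^T\text{ and all }t\le T.$$

The forecaster knows $d$, $T$, $\lambda$ and $p$. We study the minimax regret

$$V_T(s;p)=\inf_{p\text{-sparse}}\ \sup_{x:\,s(x)=s}\Big\{\mathcal E_T-\min_{|c|_0\le s}L_T(c)\Big\}.$$

A $p$-sparse forecaster satisfying (1.2) would give $V_T(s;p)\le\lambda s+r_\lambda(T)$. Now let $s,d\to\infty$ subject to

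$$\max(s,d)^{20}\le\min\{\lambda/\log^2T,\ T/\lambda\}. \tag{1.3}$$

This range includes the price used in [13], and also polylogarithmic prices. We prove the following.

| Budget $p(u)$ | Further conditions | $V_T(s;p)/\lambda$ |
|---|---|---|
| $\alpha u$ | $\alpha>1$ fixed | $\sim\big(1+\frac1{2(\alpha-1)}\big)s$ |
| $u+m$ | $m$ an integer, $\sqrt s\ll m\ll s$, $d\ge s^2$ | $\sim s^2/(4m)$ |
| $u$ | $d\ge s^2$ | between $s^{3/2}/100$ and $(\frac12+o(1))s^2$ |

Thus, in this regime, the optimal trade-off between $\alpha s$ proposals and regret $\beta\lambda s$ is

$$(\alpha-1)(\beta-1)=\tfrac12 .$$

We also show that no finite budget function, however large, allows (1.2) with residual $o(\lambda)$ in every fixed dimension as $\lambda$ and $T/\lambda$ tend to infinity.

The retailer of [13] gives an informal picture of the obstruction. At first, many specialized products each sell slightly below break-even. The best catalogue may still turn out to be empty, so the retailer cannot stock them. Next come customers who would accept either a specialized product or one of a few generic ones. The generic catalogue may now turn out to be best, so the retailer is limited to about its size. Finally, more customers ask for the specialized products, and these become optimal. The oracle pays for one catalogue, while the retailer has lost sales waiting for two.

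When the number of centres is known, exponential weights on a grid have regret $O(\sqrt{sdT\log T})$ with exactly $s$ proposals. See Cohen-Addad, Guedj, Kanade and Rom [7], and [11] for a recent variant in high dimension. For fixed $s$ and $d$, this regret is $o(\lambda)$ at the price of [13]. At that price, our lower bounds therefore measure the cost of not knowing $s$.

The closest minimax result is due to Li, Guedj and Loustau [12]. They consider the sequences of index $s$ at price $\sqrt{T\log T}$. They obtain the order $s\sqrt{T\log T}$ for a modified regret, in which the forecaster is charged for its centres and the comparator is not. They impose no budget depending on $s$. Online facility location [14, 9] also has a penalized benchmark, but its centres are opened irrevocably, after the current point is seen.

Our method is indebted to Chrobak, Kenyon, Noga and Young [6], who reduce incremental medians to online bidding. Random scales, lower bounds by linear programming duality, and customers indexed by a product of families of facilities all appear there. In our game the codebooks need not be nested, and the data themselves determine the budget. This leads to a different extremal problem. We must also control centres placed anywhere in Euclidean space.

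Section 2 presents the algorithm and its regret bounds. Section 3 gives the lower bounds. Section 4 discusses what remains open, and Section 5 contains the deferred proofs.

## 2 A sparse forecaster

In this section $p$ is finite and nondecreasing, with $p(u)\ge u$. We set $H=d\log(9T)$ and $\bar\lambda=\lambda+2$.

### 2.1 The algorithm

The largest gain obtained by adding one centre to $c$ is

$$G_t(c)=\sup_{z\in\mathbb R^d}\sum_{i\le t}\big(\ell(c,x_i)-|x_i-z|^2\big)_+ .$$

It is nondecreasing in $t$, with increments at most $1$. Summing over the non-zero points of another codebook $c'$ gives

$$\sum_{i\le t}\big(\ell(c,x_i)-\ell(c',x_i)\big)_+\le|c'|_0\,G_t(c). \tag{2.1}$$

This is the usual inequality for the opening move in local search [1]. Every oracle $c^*$ satisfies $G_T(c^*)\le\lambda$.

Let $\mathcal N\subset B$ be a $1/(4T)$-net with at most $e^H$ points. Let $\mathcal C$ be the set of codebooks contained in $\mathcal N\cup\{0\}$. Projecting onto $B$ and rounding turns any codebook $c$ into some $\tilde c\in\mathcal C$ with

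$$|\tilde c|_0\le|c|_0,\qquad \ell(\tilde c,\cdot)\le\ell(c,\cdot)+1/T\ \text{ on }B. \tag{2.2}$$

Define

$$\kappa_t=\min\{|c|_0:\ c\in\mathcal C,\ G_{t-1}(c)\le\lambda+1\},$$

and let $A_t$ be the set of minimizers. Applying (2.2) to a smallest oracle shows that

$$0=\kappa_1\le\kappa_2\le\dots\le\kappa_T\le s(x). \tag{2.3}$$

So $\kappa_t$ is a lower bound on the final index that can be computed from the past. We call the interval $I_u=\{t:\kappa_t=u\}$ *phase $u$*.

We use the prior $\pi(c)\propto e^{-H|c|_0}$ on $\mathcal C$ and parameters $\eta_u\in(0,1/2]$. At a trial $t\in I_u$ the algorithm proceeds as follows.

- Compute $S_{t-1}(c)=\sum_{i\in I_u,\,i<t}\big(\Delta_i(c)+\eta_u\Delta_i(c)^2\big)$.
- Let $\hat\rho_t(c)\propto\pi(c)\exp(-\eta_uS_{t-1}(c)-\mu_t|c|_0)$, where $\mu_t\ge0$ is the least value for which $\mathbb E_{\hat\rho_t}|c|_0\le p(u)$. If $p(u)=0$, take the point mass at $\{0\}$.
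- Draw $\hat c_t\sim\hat\rho_t$, observe $x_t$, and set
$$\Delta_t(c)=\ell(c,x_t)-\frac1{|A_t|}\sum_{a\in A_t}\ell(a,x_t).$$

By (2.3), this forecaster is $p$-sparse.

### 2.2 A PAC-Bayesian bound

Let $\mathcal P_u$ be the set of laws $\rho$ on $\mathcal C$ with $\mathbb E_\rho|c|_0\le p(u)$. Let $\mathcal K$ denote the Kullback–Leibler divergence. The normalizing constant of $\pi$ is at most $(1+e^{-H})^{|\mathcal N|}\le e$, so

$$\mathcal K(\rho,\pi)\le Hp(u)+1\qquad\text{for }\rho\in\mathcal P_u. \tag{2.4}$$

The next bound combines two standard devices: a second-order correction [5, 2, 13] and information projection [8].

**Theorem 1.** *For every $x\in B^T$, every phase $u$ and every $\rho\in\mathcal P_u$,*

$$\sum_{t\in I_u}\mathbb E\,\ell(\hat c_t,x_t)\le\mathbb E_{c\sim\rho}\sum_{t\in I_u}\big(\ell(c,x_t)+\eta_u\Delta_t(c)^2\big)+\frac{\mathcal K(\rho,\pi)}{\eta_u}.$$

*Proof.* The case $p(u)=0$ is trivial. Otherwise write $\eta=\eta_u$ and $I_u=\{t_0+1,\dots,t_1\}$. Put

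$$F_t(\rho)=\mathcal K(\rho,\pi)+\mathbb E_\rho\sum_{i=t_0+1}^t(\eta\Delta_i+\eta^2\Delta_i^2),\qquad f_t=\min_{\mathcal P_u}F_t.$$

For $\rho\in\mathcal P_u$, the definition of $\hat\rho_t$ gives

$$F_{t-1}(\rho)-F_{t-1}(\hat\rho_t)-\mathcal K(\rho,\hat\rho_t)=\mu_t\big(\mathbb E_{\hat\rho_t}|c|_0-\mathbb E_\rho|c|_0\big)\ge0,$$

because either $\mu_t=0$ or the constraint is tight. In particular $f_{t-1}=F_{t-1}(\hat\rho_t)$. The duality formula for $\mathcal K$ and the inequality $e^{-y-y^2}\le1-y$, valid for $y\le1/2$, yield

$$f_t-f_{t-1}\ge-\log\mathbb E_{\hat\rho_t}e^{-\eta\Delta_t-\eta^2\Delta_t^2}\ge\eta\,\mathbb E_{\hat\rho_t}\Delta_t .$$

Sum over $t$, and use $f_{t_0}\ge0$ and $f_{t_1}\le F_{t_1}(\rho)$. ∎

In [13] the quadratic term is centred at the forecaster's own loss. Centring it at the average over $A_t$ lets us bound it through (2.1), whatever the length of the phase.

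**Lemma 1.** *With $\eta_u=\frac12(\bar\lambda(u+1))^{-1/2}$,*

$$\sum_{t\in I_u}\mathbb E\,\ell(\hat c_t,x_t)\le\min_{\rho\in\mathcal P_u}\mathbb E_\rho\sum_{t\in I_u}\ell(c,x_t)+\tfrac72H(p(u)+1)\sqrt{\bar\lambda(u+1)}.$$

### 2.3 Random chains

It remains to join the phases. A *$p$-chain with top $k$* is a random set $K\subset\{0,\dots,k\}$ that contains $k$ and satisfies

$$\mathbb E\,K(u)\le p(u)\quad(0\le u\le k),\qquad\text{where }K(u)=\min\{j\in K:j\ge u\}.$$

Its *cost* is $\mathbb E\sum_{j\in K}j$.

Fix $\alpha>1$ and put

$$\beta_\alpha=1+\frac1{2(\alpha-1)}.$$

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Define

$$\nu(\theta)=\min\{n\ge0:U_1+\dots+U_n>\theta\},\qquad\varphi(\theta)=\mathbb E\,\alpha^{-\nu(\theta)}.$$

The function $\varphi$ is positive and nonincreasing. It equals $1$ on $(-\infty,0)$ and is at most $\alpha^{-\theta}$ for $\theta\ge0$. Conditioning on $U_1$ gives

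$$\alpha\varphi(\theta)=\int_{\theta-1}^\theta\varphi\qquad(\theta\ge0). \tag{2.5}$$

Since $\nu=n$ on an interval of length $U_n$,

$$\int_0^\infty\varphi=\frac12\sum_{n\ge1}\alpha^{-n}=\frac1{2(\alpha-1)}. \tag{2.6}$$

By (2.5), $\varphi(\theta-1)\ge\alpha\varphi(\theta)$ for $\theta\ge0$. It also follows that on $[0,\infty)$ the function $\varphi$ decreases continuously and strictly from $1/\alpha$ to $0$. This one function gives both the chain below and the hard sequences of Section 3.

**Lemma 2.** *For each $k\ge0$ there is a $p$-chain with top $k$ and cost at most $\Phi(k)$, where*

1. *$\Phi(k)=\beta_\alpha k$ if $p(u)=\alpha u$ with $\alpha>1$;*
2. *$\Phi(k)=k+\dfrac{k(k-1)}{4m+2}$ if $p(u)=u+m$ with $m\ge0$ an integer.*

### 2.4 Sparsity regret bounds

**Theorem 2.** *Let $p$ and $\Phi$ be as in Lemma 2, and take $\eta_u$ as in Lemma 1. The algorithm is $p$-sparse, and for every $x\in B^T$, with $s=s(x)$,*

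$$\mathcal E_T\le\min_c\big\{L_T(c)+\bar\lambda\,\Phi(|c|_0)\big\}+4H(p(s)+1)(s+1)^{3/2}\sqrt{\bar\lambda}.$$

For fixed $s$, $d$ and $p$, the residual is $o(\lambda)$ as soon as $\lambda/\log^2T\to\infty$.

**Remark.** For large prices the residual can be made linear in $s$. Suppose $p(u)=\alpha u$ and $4\sqrt{HT}\le\lambda\le T$. Since $s\le T/\lambda$, the choice $\eta_u=(u+1)\sqrt{H/T}$ is at most $1/2$ in every nonempty phase. Use Theorem 1, (2.4) and $\Delta_t^2\le1$ in place of Lemma 1. The residual in Theorem 2 becomes $(1+\alpha)(s+1)\sqrt{HT}+1$. For fixed $d$ and $\lambda=\sqrt T\log T$, this is $o(\lambda(s+1))$ uniformly in $s$.

## 3 The price of adaptation

The lower bounds assume

$$s\ge16,\qquad s^{20}\le\min\{\lambda,\ T/\lambda\}. \tag{3.1}$$

We have not optimized the exponent. In all the sequences we construct, all oracles have the same size, so the tie-breaking rule in the definition of $s(x)$ plays no role.

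### 3.1 A general lower bound

A *schedule* consists of even integers $0=v_0<v_1<\dots<v_r=v$ with $r\ge2$, called *levels*, and of weights $w(u,h)\ge0$ indexed by pairs of levels $u<h$. We require $w(0,v)=1$, $w(0,h)=0$ for $h<v$, and

$$\sum_{0<u\le\kappa<h}w(u,h)(h-\kappa)\le\kappa\qquad\text{for every level }\kappa. \tag{3.2}$$

The weights act as dual variables for the chains of Section 2.3. We also require $M(v)\le1$, where

$$M(\kappa)=\frac8{v_1v_2}\sum_{u<h}w(u,h)\min(\kappa,h).$$

The quantity $M$ bounds the error made in realizing the schedule in Euclidean space. All sums run over pairs of positive weight.

**Proposition 1.** *Consider a schedule and an integer $J\ge1$. Assume (3.1), $s\ge J(v+1)-1$ and $d\ge v^2$. Then, for every function $p$ with values in $[0,\infty]$,*

$$V_T(s;p)\ge\lambda\Big(\frac D{1+M(v_{r-1})}-3\Big),\qquad D=\sum_{u<h}w(u,h)\big[Jh-p(Ju+J-1)\big].$$

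### 3.2 Proportional budgets

**Theorem 3.** *For every $\alpha>1$ there is a constant $C_\alpha$ with the following property. Assume (3.1) and $\min(s,d)\ge C_\alpha$. If $p(u)=\alpha u+m$ with $0\le m\le\sqrt s$, then*

$$V_T(s;p)\ge\Big(1+\frac1{2(\alpha-1)}-\frac{C_\alpha}{\min(s,d)^{1/6}}\Big)\lambda s.$$

The dimension need not grow with $s$. Any constant below $\beta_\alpha$ is already excluded in some fixed dimension, and a fixed number of additional proposals does not help.

### 3.3 Few spare proposals

**Theorem 4.** *Assume (3.1) and $d\ge s^2$, and let $s\to\infty$.*

1. *If $p(u)=u+m$, where the integer $m$ satisfies $m/\sqrt s\to\infty$ and $m/s\to0$, then $V_T(s;p)\ge(1-o(1))\lambda s^2/(4m)$.*
2. *If $p(u)=u$, then $V_T(s;p)\ge\lambda s^{3/2}/100$ for all large $s$.*

**Corollary 1.** *The three statements in the table of Section 1 hold as $s,d\to\infty$ under (1.3).*

*Proof.* For $s\ge16$, (1.3) implies (3.1), so Theorems 3 and 4 give the lower bounds. In all three cases $p(s)=O(s)$. The residual of Theorem 2, divided by $\lambda s$, is therefore $O(ds^{3/2}\log T/\sqrt\lambda)=o(1)$. Finally, $\bar\lambda/\lambda\to1$. ∎

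### 3.4 Keeping the original price

The last result describes what a forecaster must give up in order to keep (1.2) unchanged.

**Theorem 5.** *Assume (3.1), with $s$ even and $d\ge s^2$, and let $a,b\ge0$. Suppose that a forecaster satisfies (1.2) on all of $B^T$ with $r_\lambda(T)\le a\lambda$. Suppose also that $\mathbb E|\hat c_t|_0\le b$ at every trial of every sequence of index $0$. Then, for each even $k$ with $2(a+b+36)\le k<s$, there are a sequence of index $k$ and a trial $t$ at which*

$$\mathbb E|\hat c_t|_0>s/2 .$$

Since $k$ does not depend on $s$, no finite budget function works in all dimensions. For example, take $\lambda=\sqrt T\log T$, $d\ge T^{1/20}$, and $a,b$ bounded. Then the forecaster must use $\Omega(T^{1/41})$ proposals in expectation at some trial of a sequence whose oracle has a bounded number of centres.

## 4 Discussion

In the regime (1.3), the two goals of [13] conflict, and their trade-off is $(\alpha-1)(\beta-1)=1/2$. For instance, twice the oracle's number of centres gives minimax regret $(3/2+o(1))\lambda s$.

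Several questions are not settled here. With no spare proposal, there is a gap between $s^{3/2}$ and $s^2$. We do not know the best constant in a given small dimension. Our budget applies at every trial, and the lower bounds are not claimed for a budget averaged over time. Finally, the algorithm knows $T$ and searches exhaustively over codebooks, so the best trade-off in polynomial time may be worse.

## 5 Appendix

### 5.1 Proof of Lemma 1

Within a phase, the sets $A_t$ are nonempty and nonincreasing, with at most $e^{Hu}$ elements. List their elements as $a_1,a_2,\dots$ so that each $A_t$ is an initial segment. Then $a_j\in A_t$ implies $|A_t|\ge j$. Moreover $\sum_j1/j\le1+Hu\le H(u+1)$.

At the last trial $t$ with $a_j\in A_t$, we have $G_t(a_j)\le\bar\lambda$. By (2.1), every $c\in\mathcal C$ therefore satisfies

$$\sum_{t\in I_u}(-\Delta_t(c))_+\le\sum_j\frac1j\sum_{t\in I_u:\,a_j\in A_t}\big(\ell(a_j,x_t)-\ell(c,x_t)\big)_+\le\bar\lambda H(u+1)|c|_0.$$

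The codebook $a_1$ belongs to $A_t$ throughout the phase, so likewise

$$\sum_{t\in I_u}\Delta_t(a_1)\le\sum_j\frac1j\sum_{t\in I_u}\big(\ell(a_1,x_t)-\ell(a_j,x_t)\big)_+\le\bar\lambda H(u+1)u.$$

Let $\rho$ attain the minimum in the lemma. The point mass at $a_1$ lies in $\mathcal P_u$, so $\mathbb E_\rho\sum_t\Delta_t\le\sum_t\Delta_t(a_1)$. Since $\Delta_t^2\le|\Delta_t|=\Delta_t+2(-\Delta_t)_+$, we obtain

$$\mathbb E_\rho\sum_{t\in I_u}\Delta_t^2\le3\bar\lambda H(u+1)p(u).$$

Insert this bound and (2.4) in Theorem 1. ∎

### 5.2 Proof of Lemma 2

We may assume $k\ge1$.

For the first case, let $\Theta$ be uniform on $[0,1)$ and take

$$K=\{k\}\cup\{\lfloor k\varphi(\Theta+j)\rfloor:j=0,1,\dots\}.$$

By (2.6) the cost is at most $\beta_\alpha k$. Since $0\in K$, we have $K(0)=0$. If $u>k/\alpha$, then $K(u)\le k<\alpha u$.

If $0<u\le k/\alpha$, write $u=k\varphi(\theta)$ with $\theta\ge0$. The point $\theta'$ of $\Theta+\mathbb Z$ in $(\theta-1,\theta]$ is uniform on this interval. The integer $\lfloor k\varphi(\theta')\rfloor$ belongs to $K$ and is at least $u$. Hence (2.5) gives $\mathbb EK(u)\le k\int_{\theta-1}^\theta\varphi=\alpha u$.

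For the second case, choose a residue class modulo $2m+1$ uniformly. Let $K$ consist of $k$ and the members of this class in $\{0,\dots,k-1\}$. Then $\mathbb EK(u)\le u+m$, and the cost is $k+k(k-1)/(4m+2)$. ∎

### 5.3 Proof of Theorem 2

Fix a codebook $c$ and put $k=|c|_0$. Let $c_k=\tilde c$ be given by (2.2), and let $\tau_k=T$. For $j<k$, let $\tau_j=\max\{t:\kappa_t\le j\}$ and choose $c_j\in A_{\tau_j}$. For these $j$ we have $|c_j|_0\le j$ and $G_{\tau_j}(c_j)\le\bar\lambda$.

Take the chain $K$ of Lemma 2, and set $K(u)=k$ for $u>k$. The law of $c_{K(u)}$ belongs to $\mathcal P_u$. Lemma 1 and (2.3) give

$$\mathcal E_T\le\mathbb E\sum_{t\le T}\ell(c_{K(\kappa_t)},x_t)+\tfrac72H(p(s)+1)(s+1)^{3/2}\sqrt{\bar\lambda}.$$

Write $K=\{j_0<\dots<j_q=k\}$. The sum uses $c_{j_0}$ up to time $\tau_{j_0}$, and $c_{j_i}$ on $(\tau_{j_{i-1}},\tau_{j_i}]$. It therefore equals

$$L_T(c_k)+\sum_{i=1}^q\Big[L_{\tau_{j_{i-1}}}(c_{j_{i-1}})-L_{\tau_{j_{i-1}}}(c_{j_i})\Big].$$

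By (2.1), the $i$-th bracket is at most $\bar\lambda j_i$. The expectation is thus at most $L_T(c)+1+\bar\lambda\Phi(k)$. The term $1$ is absorbed in the residual because $H\sqrt{\bar\lambda}\ge2$. ∎

### 5.4 Two lemmas for the lower bound

The first lemma shows that a well-separated codebook with gain slightly below $\lambda$ can be made to determine the final index. Put

$$\lambda'=\Big(1-\frac1{2s^2}\Big)\lambda.$$

**Lemma 3.** *Assume (3.1), and let $x_1,\dots,x_t\in B$ with $t\le4\lambda s^3$. Let $c\subset B$ be a codebook with $k=|c|_0\le s$, whose points are at least $1/(8s)$ apart, and with $G_t(c)\le\lambda'$. Then the sequence can be extended to length $T$, using only points of $c$, so that every oracle has size $k$.*

*Proof.* Append $\lceil5\lambda s^{17}\rceil$ copies of each non-zero point of $c$, and then zeros. By (3.1) there is room to do so.

An oracle $c^*$ satisfies $L_T(c^*)\le L_T(c)+\lambda k\le5\lambda s^3$. So for each non-zero $y\in c$, a nearest point $y^*\in c^*$ satisfies $|y-y^*|\le s^{-7}$. By the separation of $c$, these points are distinct and non-zero. Together with $0$ they form a codebook $c'\subset c^*$ of size $k$.

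On $B$ we have $\ell(c',\cdot)\le\ell(c,\cdot)+3s^{-7}$. Hence $G_t(c')\le\lambda'+12\lambda s^{-4}<\lambda$. The codebooks $c'$ and $c^*$ have equal losses on the appended points. Optimality of $c^*$ then gives

$$\lambda(|c^*|_0-k)\le L_T(c')-L_T(c^*)\le(|c^*|_0-k)\,G_t(c'),$$

which forces $|c^*|_0=k$. ∎

The second lemma will show that little is gained by a centre which combines several families of our construction.

**Lemma 4.** *Let $0<v_1<\dots<v_r$, and let $a_l\ge0$ satisfy $\sum_la_l^2\le1$. Let $\xi_1,\dots,\xi_r$ be independent symmetric variables with $|\xi_l|\le a_l$ and $\mathbb E\xi_l^2\le2a_l^2/v_l$. Then $Z=\sum_l\xi_l$ satisfies*

$$\mathbb E\big((Z_+)^2-1\big)_+\le\frac8{v_1v_2}.$$

*Proof.* Enlarging one $a_l$, assume $\sum_la_l^2=1$. Put $q=1-\max_la_l^2$. If $q=0$, then $|Z|\le1$ and there is nothing to prove. Otherwise write $Z^2-1=Y-\Gamma$, where

$$Y=\sum_{l\ne l'}\xi_l\xi_{l'},\qquad\Gamma=1-\sum_l\xi_l^2\ge0.$$

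Condition on $(|\xi_l|)_l$. Then $Y$ is centred, with second moment $Q=2\sum_{l\ne l'}\xi_l^2\xi_{l'}^2$. We claim that the conditional mean of $(Y-\Gamma)_+$ is at most $Q/q$.

If $\Gamma\ge q/2$, this follows from $(Y-\Gamma)_+\le Y^2/(4\Gamma)$. If $\Gamma<q/2$, then

$$Q=2\sum_l\xi_l^2(1-\Gamma-\xi_l^2)\ge2(1-\Gamma)(q-\Gamma)\ge q/2.$$

In that case the conditional mean of $Y_+$ is at most $\sqrt Q/2\le Q/\sqrt{2q}\le Q/q$. This proves the claim.

By independence,

$$\mathbb EQ\le\frac8{v_1v_2}\Big(1-\sum_la_l^4\Big)\le\frac{16q}{v_1v_2}.$$

Thus $\mathbb E(Z^2-1)_+\le16/(v_1v_2)$. By symmetry, the event $Z>0$ contributes half of this expectation. ∎

### 5.5 Proof of Proposition 1

We may assume that $D$ is finite. Note that $Jv\le s$ and $r\le v/2$. Also, $M(v)\le1$ implies $\sum w(u,h)h\le v^2/8$.

**Step 1: the distributions.** Choose orthonormal vectors $e_0$ and $e_{l,i}$, for $1\le l\le r$ and $1\le i\le v_l/2$. There are at most $1+v^2/4\le d$ of them. Define the *anchors* and the scale

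$$o_j=\frac j{2J}e_0\quad(0\le j<J),\qquad\omega=\frac1{8J\sqrt r}\ge\frac1{8s}.$$

Let $c^0$ be the set of anchors. For a positive level $\kappa=v_l$, let $c^\kappa$ consist of the anchors and all points $o_j\pm\omega e_{l,i}$. For every level $\kappa$, we have $|c^\kappa|_0=J\kappa+J-1$, and the points of $c^\kappa$ are at least $\omega$ apart.

For a positive level $h$, let $P_h$ be the law of

$$X=O+\omega\sum_{l:\,v_l\ge W}Y_l .$$

Here $O$ is a uniform anchor, $W$ is uniform on $(0,h)$, and $Y_l$ is uniform on $\{\pm e_{l,i}\}_i$, all independently. Then $|X-O|\le1/(8J)$ and $X\in B$. Using the centre $O+\omega Y_l$ when $W\le\kappa=v_l$, and the centre $O$ otherwise, we get

$$\ell(c^\kappa,X)\le|X-O|^2-\omega^2\mathbf 1\{W\le\kappa\}. \tag{5.1}$$

**Step 2: the gain of an arbitrary centre.** For $z\in\mathbb R^d$ put $g_z=|X-O|^2-|X-z|^2$. If $g_z>0$, then $|z-O|<1/(4J)$. At most one anchor is this close to $z$. In particular $g_0\le0$.

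Let $o$ be an anchor nearest to $z$, and write $z-o=\sigma a$ with $\sigma\ge0$ and $|a|=1$. Since $2\sigma y-\sigma^2\le(y_+)^2$ for all real $y$,

$$g_z\le\omega^2\mathbf 1\{O=o\}(Z_+)^2,\qquad Z=\sum_{l:\,v_l\ge W}\langle Y_l,a\rangle.$$

Let $a_l$ be the norm of the projection of $a$ onto the span of $(e_{l,i})_i$. These numbers do not depend on $h$, and $\sum_la_l^2\le1$. We have $|\langle Y_l,a\rangle|\le a_l$ and $\mathbb E\langle Y_l,a\rangle^2=2a_l^2/v_l$. By symmetry,

$$\mathbb E[(Z_+)^2\mid W]=\sum_{l:\,v_l\ge W}a_l^2/v_l.$$

Use this identity on $\{W>\kappa\}$, and Lemma 4 conditionally on $W$ on $\{W\le\kappa\}$. Under $P_h$ this gives

$$\mathbb E\big(g_z-\omega^2\mathbf 1\{W\le\kappa\}\big)_+\le\frac{\omega^2}{Jh}\Big[\sum_la_l^2\frac{(\min(v_l,h)-\kappa)_+}{v_l}+\frac{8\min(\kappa,h)}{v_1v_2}\Big]. \tag{5.2}$$

Taking $\kappa=0$ yields $\mathbb E(g_z)_+\le\omega^2/(Jh)$. Every codebook $c$ satisfies $\ell(c,X)\ge|X-O|^2-\sum_{z\in c\setminus\{0\}}(g_z)_+$. Together with (5.1) for $\kappa=v$, this gives

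$$\mathbb E_{P_h}\big[\ell(c,X)-\ell(c^v,X)\big]\ge\omega^2\Big(1-\frac{|c|_0}{Jh}\Big). \tag{5.3}$$

**Step 3: the random sequence.** Put $\gamma=(1-s^{-2})/(1+M(v_{r-1}))$. For each pair $(u,h)$, draw a block of

$$n(u,h)=\big\lfloor\gamma\lambda Jh\,w(u,h)/\omega^2\big\rfloor$$

points from $P_h$, all independently. Order the blocks by increasing $u$. The total length satisfies

$$n\le8\lambda J^3rv^2\le4\lambda s^3.$$

Let $t_\kappa$ be the total length of the blocks with $u\le\kappa$.

Fix a level $\kappa$, and write $f_z(x)=(\ell(c^\kappa,x)-|x-z|^2)_+$. By (5.1) and (5.2),

$$\sum_{t\le t_\kappa}\mathbb Ef_z(X_t)\le\gamma\lambda\Big[\max_{1\le l\le r}\frac1{v_l}\sum_{u\le\kappa,\ h>u}w(u,h)\big(\min(v_l,h)-\kappa\big)_++M(\kappa)\Big].$$

If $v_l\le\kappa$, the inner sum vanishes. If $v_l>\kappa$, the pair $(0,v)$ contributes $v_l-\kappa$, and the other pairs contribute at most $\kappa$ by (3.2). So the bracket is at most $1+M(v_{r-1})$ when $\kappa<v$. It equals $M(v)\le1$ when $\kappa=v$. In both cases,

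$$\sum_{t\le t_\kappa}\mathbb Ef_z(X_t)\le(1-s^{-2})\lambda\qquad\text{for all }z. \tag{5.4}$$

**Step 4: concentration.** By projection, the supremum defining $G_{t_\kappa}(c^\kappa)$ can be restricted to $z\in B$. For fixed $x$, the value $f_z(x)\in[0,1]$ is a $1$-Lipschitz function of $2\langle x,z\rangle-|z|^2$ that vanishes at $0$. Let $\epsilon_t$ be independent random signs. Symmetrization and the contraction principle [3, Chapter 11] give

$$\mathbb E\sup_{z\in B}\sum_{t\le t_\kappa}\big(f_z(X_t)-\mathbb Ef_z(X_t)\big)\le2\,\mathbb E\sup_{z\in B}\sum_{t\le t_\kappa}\epsilon_t\big(2\langle X_t,z\rangle-|z|^2\big)\le6\sqrt n\le\frac\lambda{4s^2}.$$

The last inequality uses (3.1). With (5.4), it follows that $\mathbb EG_{t_\kappa}(c^\kappa)\le\lambda'-\lambda/(4s^2)$.

Changing one point changes $G_{t_\kappa}(c^\kappa)$ by at most $1$. By the bounded differences inequality [3, Theorem 6.2], it exceeds its mean by more than $y>0$ with probability at most $e^{-2y^2/n}$. Therefore the event

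$$\Omega=\{G_{t_\kappa}(c^\kappa)\le\lambda'\text{ for every level }\kappa\}$$

satisfies $\mathbb P(\Omega^c)\le s\exp(-\lambda/(32s^7))\le se^{-s^{11}}$. In particular, $\Omega$ is nonempty and $4n\,\mathbb P(\Omega^c)\le\lambda$.

**Step 5: the budget.** Fix a $p$-sparse forecaster and a trial $t$ in the block $(u,h)$. The event $\Omega_t=\{G_{t-1}(c^u)\le\lambda'\}$ depends only on the past, and it contains $\Omega$.

On $\Omega_t$, Lemma 3 extends $X_1,\dots,X_{t-1}$ to a sequence of index $Ju+J-1$. The law of $\hat c_t$ is the same for that sequence as for ours. Hence, on $\Omega_t$,

$$\mathbb E\big[\,|\hat c_t|_0\mid X_1,\dots,X_{t-1}\big]\le p(Ju+J-1).$$

By (5.3), the conditional mean of $\ell(\hat c_t,X_t)-\ell(c^v,X_t)$ is then at least

$$\delta(u,h)=\omega^2\Big(1-\frac{p(Ju+J-1)}{Jh}\Big).$$

Note that $\delta(u,h)\le1$. Outside $\Omega_t$, the conditional mean is at least $-1\ge\delta(u,h)-2$.

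**Step 6: a deterministic sequence.** Let $R$ be the regret against $c^v$ over the first $n$ trials, averaged over the forecaster's randomization only. Step 5 gives

$$\mathbb ER\ge\sum n(u,h)\delta(u,h)-2n\,\mathbb P(\Omega^c).$$

Since $|R|\le n$, we also have $\mathbb ER\le\max_\Omega R+2n\,\mathbb P(\Omega^c)$. There are at most $s^2\le\lambda$ blocks, and rounding the length of a block loses at most $1$. Finally, $D\le Jv^2/8\le s^2$. Consequently some realization in $\Omega$ satisfies

$$R\ge\gamma\lambda D-2\lambda\ge\lambda\Big(\frac D{1+M(v_{r-1})}-3\Big).$$

Fix this realization. Add to $c^v$ the points $-ie_0/s$, for $1\le i\le s-|c^v|_0$. The resulting codebook $c$ has size $s$, and its points are at least $1/(8s)$ apart. Also $G_n(c)\le G_n(c^v)\le\lambda'$.

Lemma 3 extends the realization to a sequence of index $s$ on which $L_T(c)\le L_n(c^v)$. The forecaster's additional losses are nonnegative, so its regret on this sequence is at least $R$. ∎

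### 5.6 Proof of Theorem 3

Constants in $O(\cdot)$ depend only on $\alpha$. Let $v$ be the largest even integer not exceeding $\sqrt{\min(s,d)}$. By the choice of $C_\alpha$, we may assume that $v$ is large. Put $J=\lfloor(s+1)/(v+1)\rfloor$. Then $Jv\ge s(1-2/v)$ and $m=O(J)$.

Take as levels $0$ and the even integers in $[v^{2/3},v]$. Put $y=v\varphi$, and define $\theta_1>0$ by $y(\theta_1)=v^{2/3}$. Since $\varphi(\theta)\le\alpha^{-\theta}$, we have $\theta_1=O(\log v)$.

For $\theta\in[0,\theta_1]$, let $u(\theta)$ be $y(\theta)$ rounded up to an even integer. Let $h(\theta)$ be $y(\theta-1)$ rounded down to an even integer. These are levels with $u(\theta)<h(\theta)$, because $y(\theta-1)-y(\theta)\ge(\alpha-1)v^{2/3}>4$. For $u>0$, set

$$w(u,h)=\frac1{\alpha-1}\,\mathrm{Leb}\{\theta\in[0,\theta_1]:u(\theta)=u,\ h(\theta)=h\}.$$

We check (3.2), which is trivial for $\kappa=0$. For $\kappa>0$, its left-hand side is at most

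$$\frac1{\alpha-1}\int_{\{\theta\ge0:\ y(\theta)\le\kappa\}}\big(y(\theta-1)-\kappa\big)_+\,d\theta.$$

If $\kappa>v/\alpha$, this equals $(v-\kappa)/(\alpha-1)\le\kappa$. Otherwise $\kappa=y(\theta_0)$ for some $\theta_0\ge0$, and by (2.5) it equals

$$\frac1{\alpha-1}\int_{\theta_0-1}^{\theta_0}(y-\kappa)=\kappa.$$

Next, $\sum w(u,h)=O(\log v)$, and $\sum w(u,h)h=O(v)$ by (2.6). Hence $M(v)=O(v^{-1/3})$, and we have a schedule for large $v$.

By (2.5) and (2.6),

$$\int_0^{\theta_1}\big(y(\theta-1)-\alpha y(\theta)\big)d\theta=v-\alpha y(\theta_1)-(\alpha-1)\int_0^{\theta_1}y\ \ge\ \frac v2-\alpha v^{2/3}.$$

Including the pair $(0,v)$ and the rounding errors, we get

$$\sum w(u,h)(h-\alpha u)\ge v+\frac v{2(\alpha-1)}-O(v^{2/3}).$$

Therefore

$$D\ge J\sum w(u,h)(h-\alpha u)-(\alpha J+m)\sum w(u,h)\ge s\big(\beta_\alpha-O(v^{-1/3})\big).$$

Proposition 1 concludes the proof. ∎

### 5.7 Proof of Theorem 4

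Take $J=1$ and $v=2\lfloor s/2\rfloor$. Let $m\to\infty$ with $m=o(s)$, and let $0<\xi\le1/2$. The levels are $0$ and the even integers in $[\xi s,v]$. For positive levels $u\le v-2m$, set

$$w(u,u+2m)=\frac u{m(m+1)}.$$

All other weights with $u>0$ are zero. Condition (3.2) holds because $2+4+\dots+2m=m(m+1)$. Moreover,

$$M(v)\le\frac8{\xi^2s^2}\Big(s+\frac{s^3}{4m^2}\Big)\le\frac{10s}{\xi^2m^2}.$$

For the budget $p(u)=u+m$,

$$D=v-m+\sum_{\substack{\xi s\le u\le v-2m\\u\text{ even}}}\frac u{m+1}=\big(1-\xi^2+o(1)\big)\frac{s^2}{4m}.$$

For the first statement, choose $\xi=(s/m^2)^{1/4}\to0$. Then $M(v)\le10\xi^2\to0$, and Proposition 1 applies.

For the second statement, choose $\xi=1/2$ and $m=\lceil7\sqrt s\rceil$, so that $M(v)\le40/49$. A forecaster with budget $u$ also respects the budget $u+m$. Proposition 1 bounds its worst-case regret from below by $(3/224-o(1))\lambda s^{3/2}$, and $3/224>1/100$. ∎

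### 5.8 Proof of Theorem 5

Suppose the conclusion fails for some $k$. Then the forecaster is $p$-sparse with $p(0)=b$, $p(k)=s/2$ and $p=\infty$ elsewhere.

Take $J=1$, the levels $0<k<s$, and $w(k,s)=k/s$. Condition (3.2) holds, $M(s)\le16/k\le1$, and $M(k)\le16/s$. Also $D=s-b+k/2\in[0,2s]$, so $D/(1+M(k))\ge D-32$. Proposition 1 gives

$$V_T(s;p)\ge\lambda\big(s-b+k/2-35\big)>\lambda(s+a).$$

But (1.2) bounds the regret on every sequence of index $s$ by $\lambda(s+a)$. This is a contradiction. ∎

## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* 33, 2004.

[2] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37, 2009.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

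[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[5] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 2007.

[6] M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.

[7] V. Cohen-Addad, B. Guedj, V. Kanade and G. Rom. Online $k$-means clustering. *AISTATS*, PMLR 130, 2021.

[8] I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

[9] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica* 50, 2008.

[10] S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *J. Mach. Learn. Res.* 14, 2013.

[11] N. Gogate, A. Lu, D. P. Woodruff and S. Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.

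[12] L. Li, B. Guedj and S. Loustau. A quasi-Bayesian perspective to online clustering. *Electron. J. Stat.* 12, 2018.

[13] S. Loustau. Online clustering of individual sequences. Preprint hal-00943384, 2014.

[14] A. Meyerson. Online facility location. *FOCS*, 2001.
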